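# Quotient Homology of Neural Representations without Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network $\Phi$ is affine on each polyhedron of a finite decomposition of its input space. Beshkov (2025) showed that the homology of a representation $\Phi(\mathcal M)$ can be read from the quotient $\mathcal M/\mathcal O_\Phi$ of the data by the overlaps between polyhedra, provided that $\mathcal M$ meets each polyhedron in a convex set. No closed smooth manifold of positive dimension satisfies this assumption.

Here we remove it. For every compact $\mathcal M$ and every network, we place the two spaces in a long exact sequence whose third term comes from an explicit subset of input space. This gives a necessary and sufficient condition for the quotient to compute the right groups. We then find the weakest condition on a single line-free polyhedron that can replace convexity, and strengthen the original conclusion to a homotopy equivalence.

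When overlaps are tested on whole polyhedra, we obtain a homeomorphism for every compact $\mathcal M$ on which the first weight matrix is injective. In this setting we also determine exactly which architectures generically give the right $H_k$ for all semialgebraic $d$-manifolds. Either a later layer is narrower than the first, or the first has width at least $\min\{n_0,2d+1,2d+2-k\}$, where $n_0$ is the input dimension.

## 1 Introduction

One way to understand a deep network is to ask what it does to the shape of its data. For ReLU networks this is a question about continuous piecewise-linear maps (Arora et al., 2018), whose linear regions have been studied in detail (Montúfar et al., 2014; Hanin & Rolnick, 2019).

Topology offers several ways into the question. Persistent homology has been used to follow Betti numbers across layers (Naitzat et al., 2020). More recent work studies how layers act on linked data (Ren & Lim, 2026) and constructs networks whose images have prescribed Betti numbers (Beshkov, 2026). Another approach stays in input space and records which points are glued. Gluing inside one linear region is called the *rank source*, and gluing between regions is called the *overlap source*. Beshkov & Einevoll (2024) treated the former for regions of rank zero and one, leaving higher ranks open.

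The closest work to ours is Theorem 3.2 of Beshkov (2025). It states that $H_k(\Phi(\mathcal M))\cong H_k(\mathcal M/\mathcal O_\Phi)$ if every linear region meets $\mathcal M$ in a convex set, so that the rank source can be ignored. Its appendix adds that, by the Vietoris–Begle theorem, contractibility of the remaining fibers is enough. We know of no stronger result. Convexity excludes spheres, tori and shells, however many regions there are (Appendix C.3). Neither condition says what happens when it fails.

### 1.1 Our contributions

We first compute the contribution of the rank source in every rank, assuming only that the data is compact (Theorem 3.1). It is the compactly supported cohomology of a *gap set*, which is empty under the earlier convexity assumption. Next we replace convexity by a weaker *chord condition* and prove that it is optimal as a condition on a single polyhedron (Theorem 3.3).

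We then apply these tools to curved data. We give conditions under which the quotient is homeomorphic to the representation (Theorem 4.2) and classify the architectures for which it generically has the right homology (Theorem 4.3). Finally, we show that small regions do not by themselves make the quotient correct, and we find the sharp order of the margin around the data that does (Theorem 4.4).

Our main construction fills each fiber with its convex hull. This adapts the simplicial resolutions of Vassiliev (1994); see also Vokřínek (2007) and the related construction of Gabrielov et al. (2004). Our genericity arguments follow the projection argument of Whitney (1936). Background results are stated in Appendix A and proofs are in Appendix B.

## 2 Decompositions of the Input Space

Throughout, $\mathcal M\subset\mathbb R^{n_0}$ is a nonempty compact set. A network is a map $\Phi=S_L\circ\dots\circ S_1$ with $S_l(z)=\mathrm{ReLU}(W_lz+b_l)\in\mathbb R^{n_l}$. If $L\ge2$, the last ReLU may be omitted. Hidden representations are covered by truncating the network. Manifolds may have boundary and may be disconnected. All (co)homology has integer coefficients.

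### 2.1 Polyhedra and supports

The *codeword* of an input records which ReLU neurons have positive output. The inputs with codeword $J$ form a convex set $G_J$ on which $\Phi$ is affine.

**Definition 2.1.** The *polyhedra of $\Phi$* are the closures of those $G_J$ that have nonempty interior. We denote their collection by $\mathcal P$ and call $P\in\mathcal P$ *populated* if it meets $\mathcal M$. A *support* is a set $R\supseteq\mathcal M$ that is either compact or a finite union of closed convex polyhedra.

The polyhedra cover $\mathbb R^{n_0}$ and have disjoint interiors. An interior point of $P$ lies in no other polyhedron, while a boundary point always lies in another one. If $P=\overline{G_J}$, then $\operatorname{int}P\subseteq G_J$.

### 2.2 Overlaps and gaps

For $y\in\Phi(\mathcal M)$, write $F_y=\mathcal M\cap\Phi^{-1}(y)$.

**Definition 2.2** (after Beshkov, 2025). Given a support $R$, the set of *overlap values* is
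$$B=\bigcup_{P\ne P'}\Phi(R\cap P)\cap\Phi(R\cap P').$$
The *overlap decomposition* is $\mathcal O_\Phi=\{F_y: y\in B\cap\Phi(\mathcal M)\}$. The quotient $\mathcal M/\mathcal O_\Phi$ collapses each member of $\mathcal O_\Phi$ to its own point, and $\Phi$ induces a continuous surjection
$$\sigma:\mathcal M/\mathcal O_\Phi\to\Phi(\mathcal M).$$

Two choices here need comment. First, Beshkov (2025) allows a general support, argues with $R=\mathcal M$ in the proofs, and searches whole polyhedra in the linear programs. We keep $R$ general to cover both uses. Second, our polyhedra are closed, as they are in those linear programs. This is necessary: with the half-open sets $G_J$ in Definition 2.2, the isomorphism fails even when $\mathcal M$ is an interval (Appendix C.1).

The set $B$ is closed, since affine images of compact sets and of polyhedra are closed. The properties of $\mathcal P$ also give
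$$\Phi(R\cap\partial P)\subseteq B\quad\text{for every }P\in\mathcal P.\tag{1}$$
In particular, a fiber $F_y$ with $y\notin B$ lies in the interior of a single polyhedron. These are the fibers that the quotient leaves uncollapsed. The next definition records how far they are from being convex.

**Definition 2.3.** The *gap set* is
$$\Gamma=\bigcup_{y\in\Phi(\mathcal M)\setminus B}\big(\operatorname{conv}(F_y)\setminus F_y\big).$$
We write $\Gamma_P=\Gamma\cap P$, which is a subset of $\operatorname{int}P$.

## 3 Relating the Gap Set and Homology

### 3.1 An exact sequence for the rank source

For arbitrary compact sets we use Čech cohomology $\check H^*$ and its compactly supported version $H_c^*$. For semialgebraic sets we also use singular homology $H_*$, Borel–Moore homology $H^{BM}_*$ and the compactly supported Euler characteristic $\chi_c$.

**Theorem 3.1.** *For every compact $\mathcal M$, every network $\Phi$ and every support $R$, the gap set is locally compact and there is a long exact sequence*
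$$\cdots\to\bigoplus_{P}H_c^k(\Gamma_P)\to\check H^k(\Phi(\mathcal M))\xrightarrow{\sigma^*}\check H^k(\mathcal M/\mathcal O_\Phi)\to\bigoplus_P H_c^{k+1}(\Gamma_P)\to\cdots.$$
*Hence $\sigma^*$ is an isomorphism in all degrees if and only if $H_c^*(\Gamma_P)=0$ for every $P$.*

*If $\mathcal M$ and $R$ are semialgebraic, there is also a long exact sequence*
$$\cdots\to H^{BM}_{k+1}(\Gamma)\to H_k(\mathcal M/\mathcal O_\Phi)\xrightarrow{\sigma_*}H_k(\Phi(\mathcal M))\to H_k^{BM}(\Gamma)\to\cdots,\tag{2}$$
*and $\chi(\Phi(\mathcal M))=\chi(\mathcal M/\mathcal O_\Phi)+\chi_c(\Gamma)$.*

The vanishing criterion is strictly weaker than contractibility of the fibers. It can hold even when they are disconnected (Appendix C.2).

### 3.2 The optimal replacement for convexity

The gap set depends on the map that the network computes, whereas convexity of $\mathcal M\cap P$ can be checked from the polyhedron alone. We now find the weakest hypothesis of the latter kind.

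**Definition 3.2.** The *chord condition* holds in $P$ if, for all distinct $x,x'\in\mathcal M\cap P$, either the segment $[x,x']$ lies in $\mathcal M$ or the line through $x$ and $x'$ meets $R\cap\partial P$.

We call $(\mathcal M,R)$ *tame* in either of two cases:

- both sets are semialgebraic;
- $\mathcal M$ is a finite union of compact convex sets, and $R$ is $\mathcal M$ or a finite union of polyhedra.

**Theorem 3.3.** *Let $\mathcal M$ be compact and let $R$ be a support.*

*(a) If the chord condition holds in $P\in\mathcal P$, then $\Gamma_P=\emptyset$. If it holds in every $P\in\mathcal P$, then $\sigma^*$ is an isomorphism, and $\sigma$ is a homotopy equivalence whenever $(\mathcal M,R)$ is tame.*

*(b) Let $P$ be a full-dimensional closed convex polyhedron that contains no line and does not contain $R$. If the chord condition fails in $P$, then some network with $P\in\mathcal P$ has $H^*_c(\Gamma_P)\neq0$, so that $\sigma^*$ is not an isomorphism. If $\mathcal M$ and $R$ are semialgebraic, then some network with $P\in\mathcal P$ has $\chi(\mathcal M/\mathcal O_\Phi)\ne\chi(\Phi(\mathcal M))$.*

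The exclusion of lines in (b) is automatic for the polyhedra of a network with injective $W_1$, because some first-layer preactivation then changes sign along any line.

Part (a) contains the earlier theorem. Suppose that all $\mathcal M\cap G_J$, or all $\mathcal M\cap P$, are convex. If the line through $x,x'\in\mathcal M\cap P$ misses $R\cap\partial P$, then both points lie in $\operatorname{int}P\subseteq G_J$, so $[x,x']\subseteq\mathcal M$. Moreover, $\mathcal M$ is the union of the closures of its convex pieces. Thus $\sigma$ is a homotopy equivalence for $R=\mathcal M$ and for every polyhedral support.

## 4 Results

### 4.1 Curved data as its own support

Even for $R=\mathcal M$, the chord condition allows pieces that are not convex.

**Proposition 4.1.** *Suppose that $P$ contains no line. The chord condition holds in $P$, for every support, if $P\setminus\mathcal M$ is convex or if $\mathcal M\cap P=\{x\in P:p(x)\le0\}$ for a polynomial $p$ of degree at most two.*

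For example, let $\mathcal M$ be a closed ball with finitely many disjoint round holes, such as a spherical shell. Suppose that $W_1$ is injective and that no polyhedron meets two of the boundary spheres. Then each piece is cut out by one quadratic inequality, so $\sigma$ is a homotopy equivalence for $R=\mathcal M$, whatever the local ranks are.

### 4.2 Arbitrary data supported on whole polyhedra

With a larger support, no assumption on the shape of the data is needed.

**Theorem 4.2.** *Let $\mathcal M$ be compact and let $R$ contain every populated polyhedron. If $y\notin B$ and $x\in F_y$, then*
$$F_y=\mathcal M\cap(x+\ker W_1).$$
*The map $\sigma$ is a homeomorphism if $W_1$ is injective on $\mathcal M$, or if $\operatorname{rank}W_j<\operatorname{rank}W_1$ for some $j$.*

*In particular, let $\mathcal M$ be a $C^1$ or semialgebraic $d$-manifold. If $n_1\ge\min\{n_0,2d+1\}$, or if $n_j<n_1$ for some $j\geq2$, then $\sigma$ is a homeomorphism for almost every $W_1$ and all values of the other parameters.*

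The injectivity hypothesis concerns only the matrix $W_1$. The layer $S_1$ and the network may have regions of any rank, including zero.

### 4.3 Which architectures give the right homology

When the first layer is narrower, the quotient can still be correct in high degrees. The threshold can be found exactly.

**Theorem 4.3.** *Fix widths $(n_0,\dots,n_L)$ and integers $1\le d\le n_0$ and $0\le k\le\min\{d,n_0-1\}$. Let $R$ be $\mathbb R^{n_0}$ or the union of the populated polyhedra. The following are equivalent.*

*(i) For every compact semialgebraic $d$-manifold $\mathcal M\subset\mathbb R^{n_0}$, we have $H_k(\mathcal M/\mathcal O_\Phi)\cong H_k(\Phi(\mathcal M))$ for almost all weights and biases.*

*(ii) Either $n_j<n_1$ for some $j\ge2$, or*
$$n_1\ge\min\{n_0,\;2d+1,\;2d+2-k\}.$$

*If (ii) holds, the isomorphism is $\sigma_*$. If (ii) fails, there is an $\mathcal M$ for which the groups differ on a nonempty open set of parameters.*

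### 4.4 Revisiting networks with small regions

Beshkov (2025) suggests heuristically that the convexity assumption becomes valid as networks grow and their regions shrink. For $R=\mathcal M$, even the conclusion can fail at every scale. A margin that is quadratic in the size of the regions repairs it. Write $\mathcal M^\varepsilon$ for the closed $\varepsilon$-neighborhood of $\mathcal M$.

**Theorem 4.4.** *(a) Let $\mathcal M$ be a compact smooth submanifold without boundary and with reach $\tau$. If every populated polyhedron has diameter at most $\delta$ and $R\supseteq\mathcal M^{\delta^2/\tau}$, then $\sigma$ is a homeomorphism.*

*(b) Let $\mathcal M$ be the sphere of radius $\tau$ in $\mathbb R^{d+1}$, with $d\geq1$. Let $0<\delta\le\tau$ and $\varepsilon=\delta^2/(25(d+1)\tau)$. There is a network whose populated polyhedra have diameter $\delta$ such that $\Phi(\mathcal M)$ is an interval, while $H_d(\mathcal M/\mathcal O_\Phi)\ne0$ for every semialgebraic support $R\subseteq\mathcal M^\varepsilon$.*

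## 5 Discussion

### 5.1 Witnesses outside the data

Enlarging the support never glues points incorrectly, since Definition 2.2 only identifies points of $\mathcal M$ with the same output. Its effect is to supply witnesses. Two points glued inside one polyhedron determine a line, and the point where this line leaves the polyhedron has the same output as both. This is how the overlap source absorbs the rank source in Theorems 4.2 and 4.4(a). To use this, an implementation should test all facets of each populated polyhedron, including those that face an unpopulated neighbor. It does not need to enumerate the unpopulated polyhedra.

### 5.2 Limitations

Our results concern the exact quotient of $\mathcal M$. They do not control errors from finite sampling, and they make no claim about the coarser decomposition used in the algorithm of Beshkov (2025). The statements about almost all weights need not apply to trained weights. The deterministic conditions of Theorem 4.2 do apply, and injectivity of $W_1$ or a drop in rank can be checked directly.

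## 6 Conclusion

The difference between a neural representation and its overlap quotient is measured by the gap set, with no convexity assumption. This yields an exact criterion for ignoring the rank source, an optimal hypothesis on single polyhedra, and sharp thresholds on width and margin. A natural next question is how many samples are needed to recover the cohomology of the gap set.

## A Prerequisites

### A.1 Cohomology with compact supports

For a closed subset $Z$ of a locally compact metric space $X$, there is a long exact sequence
$$\cdots\to H_c^k(X\setminus Z)\to H_c^k(X)\to H_c^k(Z)\to H_c^{k+1}(X\setminus Z)\to\cdots.$$
On compact spaces $H_c^*=\check H^*$. A nonempty open subset of $\mathbb R^m$ has $H_c^m\ne0$ and $H_m^{BM}\ne0$, while a closed half-plane has $H_c^*=0$ (Bredon, 1997).

By the Vietoris–Begle theorem, a continuous surjection between compact metric spaces with contractible fibers induces an isomorphism on $\check H^*$ (Spanier, 1966, §6.9).

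### A.2 Neighborhood retracts

A compact subset of Euclidean space is an *ENR* if it is a retract of one of its neighborhoods. We use three facts.

1. Compact convex sets are ENRs. If $X$, $X'$ and $X\cap X'$ are compact ENRs, so is $X\cup X'$ (Borsuk, 1967). By induction, finite unions of compact convex sets are ENRs.
2. If $A\subseteq X$ and $Z$ are compact ENRs and $f:A\to Z$ is continuous, then the adjunction space $X\cup_fZ$ is an absolute neighborhood retract. It is therefore an ENR if it embeds in Euclidean space. This is the Borsuk–Whitehead–Hanner theorem (Hanner, 1951; Borsuk, 1967).
3. A continuous surjection between compact ENRs whose fibers are homeomorphic to compact convex sets is a homotopy equivalence. This is a special case of the theorem on cell-like maps of Lacher (1969).

### A.3 Semialgebraic sets

The following facts are in Bochnak et al. (1998, Chapters 2, 9 and 11). Images of semialgebraic sets under semialgebraic maps are semialgebraic, as are distance functions to such sets. Compact semialgebraic pairs $(X,Z)$ can be triangulated. Hence $X$ is an ENR, $H_k(X,Z)=H_k^{BM}(X\setminus Z)$, and $\chi(X)=\chi(Z)+\chi_c(X\setminus Z)$. Borel–Moore homology vanishes above the dimension, and $\chi_c$ is additive.

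Semialgebraic maps do not raise dimension. If all fibers of such a map have dimension at most $e$, the dimension of its domain exceeds that of its image by at most $e$. For a semialgebraic map $Z\to\mathbb R^N$, almost every fiber has dimension at most $\dim Z-N$, where negative dimension means that the fiber is empty.

### A.4 Reach

The *reach* of $\mathcal M$ is the supremum of those $t$ for which every point at distance less than $t$ from $\mathcal M$ has a unique nearest point in $\mathcal M$. On a closed smooth submanifold of reach $\tau$,
$$\operatorname{dist}(x'-x,T_x\mathcal M)\le\frac{|x'-x|^2}{2\tau}\quad\text{for all }x,x'\in\mathcal M$$
(Federer, 1959, Theorem 4.18). Unit-speed geodesics have acceleration at most $1/\tau$ (Niyogi et al., 2008, Proposition 6.1). Hence $|\exp_x(v)-x-v|\le|v|^2/(2\tau)$ for $v\in T_x\mathcal M$.

## B Proofs

Write $Y=\Phi(\mathcal M)$ and $Q=\mathcal M/\mathcal O_\Phi$. We begin by enlarging $Q$ to a space with the cohomology of $Y$, in such a way that the added part is exactly the gap set.

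### B.1 Proof of Theorem 3.1

**Filling the fibers.** Put
$$\widehat{\mathcal M}=\bigcup_{P\in\mathcal P}\ \bigcup_{y\in Y}\operatorname{conv}(F_y\cap P)\supseteq\mathcal M.$$
By Carathéodory's theorem, the part indexed by $P$ is the image of the compact set
$$\{(x_0,\dots,x_{n_0})\in(\mathcal M\cap P)^{n_0+1}:\Phi(x_0)=\dots=\Phi(x_{n_0})\}\times\Delta^{n_0}$$
under $(x,t)\mapsto\sum_i t_ix_i$. Thus $\widehat{\mathcal M}$ is compact.

Since $\Phi$ is affine on $P$, it equals $y$ on $\operatorname{conv}(F_y\cap P)$. Therefore $\Phi(\widehat{\mathcal M})=Y$. For $y\in Y\setminus B$ the fiber $F_y$ meets only one polyhedron, so
$$\widehat{\mathcal M}\cap\Phi^{-1}(y)=\operatorname{conv}(F_y).\tag{3}$$
It follows that $\Gamma=\widehat{\mathcal M}\setminus(\mathcal M\cup\Phi^{-1}(B))$. This set is open in $\widehat{\mathcal M}$ and hence locally compact. The sets $\Gamma_P=\Gamma\cap\operatorname{int}P$ partition it into finitely many open pieces, so $H_c^*(\Gamma)=\bigoplus_PH_c^*(\Gamma_P)$.

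**Embedding the quotient.** Let $\rho(y)=\min\{1,\operatorname{dist}(y,B)\}$, with $\rho=1$ if $B$ is empty. Since $B$ is closed, $\rho$ vanishes exactly on $B$. Define
$$q(x)=\big(\Phi(x),\ \rho(\Phi(x))\,x\big)\in\mathbb R^{n_L}\times\mathbb R^{n_0}.$$
Then $q(x)=q(x')$ if and only if $x=x'$ or $\Phi(x)=\Phi(x')\in B$. So $q$ induces a continuous bijection from the compact space $Q$ to the Hausdorff space $q(\mathcal M)$. This is a homeomorphism, and we identify the two spaces.

Let $\widehat Q=q(\widehat{\mathcal M})$. If $x\in\widehat{\mathcal M}$ and $\Phi(x)\in B$, then $q(x)=(\Phi(x),0)\in Q$. If $x\in\Gamma$, then $x$ is the only preimage of $q(x)$, so $q(x)\notin Q$. Hence $\Gamma$ is the full preimage of $\widehat Q\setminus Q$ under the closed map $q:\widehat{\mathcal M}\to\widehat Q$, and $q$ is injective on it. This gives a homeomorphism
$$\widehat Q\setminus Q\cong\Gamma.\tag{4}$$

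**The exact sequences.** Projection to the first factor is a surjection $\widehat\sigma:\widehat Q\to Y$ extending $\sigma$. Its fibers over $B$ are points. By (3), its other fibers are rescaled copies of $\operatorname{conv}(F_y)$. The Vietoris–Begle theorem shows that $\widehat\sigma^*$ is an isomorphism. Substituting this and (4) into the sequence of A.1 for $Q\subseteq\widehat Q$ gives the first sequence. The criterion follows from exactness.

If $\mathcal M$ and $R$ are semialgebraic, so are all the sets and maps above. Then $\widehat Q$ and $Y$ are ENRs, and $\widehat\sigma$ is a homotopy equivalence by A.2(3). By (4) and A.3, the homology sequence of $(\widehat Q,Q)$ becomes (2), and $\chi(Y)=\chi(\widehat Q)=\chi(Q)+\chi_c(\Gamma)$. ∎

### B.2 Proof of Theorem 3.3

We will use the following observation several times.

**Lemma B.1.** *Let $y\notin B$ and let $x,x'\in F_y\cap P$ be distinct. Then the line $\ell$ through them misses $R\cap\partial P$.*

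*Proof.* The map $\Phi$ is affine on $\ell\cap P$ and equals $y$ at two points, so it equals $y$ on all of $\ell\cap P$. Now apply (1). ∎

**Part (a).** Let $y\notin B$ and $F_y\subseteq P$. By the lemma and the chord condition, the segment between any two points of $F_y$ lies in $\mathcal M$, and hence in $F_y$. So $F_y$ is convex and $\Gamma_P=\emptyset$.

If this holds for all $P$, then $\sigma^*$ is an isomorphism by Theorem 3.1, and every fiber of $\sigma$ is homeomorphic to a compact convex set. By A.2(3), it remains to show that $Q$ and $Y$ are ENRs when $(\mathcal M,R)$ is tame.

In the semialgebraic case, $Y$ and $Q=q(\mathcal M)$ are compact semialgebraic sets. In the other case, every $\Phi(R\cap P)$ is a finite union of closed convex sets. Thus $\mathcal M$, $Y$, $B\cap Y$ and $A=\mathcal M\cap\Phi^{-1}(B)$ are finite unions of compact convex sets, and they are ENRs by A.2(1). The space $Q$ is the adjunction space $\mathcal M\cup_{\Phi|_A}(B\cap Y)$, and $q$ embeds it in Euclidean space. It is an ENR by A.2(2).

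**Part (b).** We build two networks with the same hidden layers, whose gap sets differ by a nonempty union of open intervals.

Let $\ell$ be a line through two points that violate the chord condition, and put $F=\mathcal M\cap P\cap\ell$. Then $\ell$ misses $R\cap\partial P$, and $I=\operatorname{conv}(F)\setminus F$ is a nonempty open subset of $\ell$.

Write $P=\{f_1\le0,\dots,f_m\le0\}$ with nonconstant affine functions $f_i$. Since $P$ contains no line, the map $(f_1,\dots,f_m)$ is injective, so $x$ is an affine function of the values $f_i(x)$. Choose an affine map $\pi:\mathbb R^{n_0}\to\mathbb R^{n_0-1}$ with $\pi^{-1}(0)=\ell$, and set
$$U=\Big(\pi,\ \sum_i\mathrm{ReLU}(f_i)\Big).$$
Then $U^{-1}(0)=\ell\cap P$.

Pick $z\in R\setminus P$, say with $f_1(z)>0$. For small $\eta>0$ the denominators below are positive, and the functions
$$\lambda_i=\frac{f_1+\eta f_i}{f_1(z)+\eta f_i(z)},\qquad i=1,\dots,m,$$
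are nonpositive on $P$ and equal to $1$ at $z$. They have the same linear span as the $f_i$, so $z$ is the only point where all of them equal $1$. Put
$$s=1-\sum_i|\mathrm{ReLU}(\lambda_i)-1|,\qquad g=\mathrm{ReLU}(s).$$
This is a variant of the usual $\ell_1$ hat function (used, for example, by Beshkov, 2026), arranged so that its neurons do not cut $P$. It takes values in $[0,1]$, vanishes on $P$, and equals $1$ only at $z$.

Let $\gamma:[0,1]\to\mathbb R^2$ go once around a nondegenerate triangle, affinely on each third of the interval, with $\gamma(0)=\gamma(1)=0$. Define
$$\Phi_1=(U,\ g),\qquad\Phi_2=\big(U-g\,U(z),\ \gamma(g)\big).$$
Both maps are affine readouts of the following three hidden layers.

1. The first layer computes $\mathrm{ReLU}(\pm f_i)$ and $\mathrm{ReLU}(\lambda_i)$.
2. The second copies $\mathrm{ReLU}(\pm f_i)$ and computes $\mathrm{ReLU}(\pm(\mathrm{ReLU}(\lambda_i)-1))$.
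3. The third copies $\mathrm{ReLU}(\pm f_i)$ and computes $\mathrm{ReLU}(s-j/3)$ for $j=0,1,2$.

The codeword is constant on $\operatorname{int}P$, and any point with this codeword has all $f_i<0$. So the two networks have the same polyhedra, and $P$ is one of them.

We now compare their fibers in $\mathbb R^{n_0}$. The map $\Phi_2$ is a function of $\Phi_1$. Conversely, suppose that $\Phi_2(x)=\Phi_2(x')$. If $g(x)=g(x')$, then $\Phi_1(x)=\Phi_1(x')$. Otherwise, after swapping the points, $g(x)=0$ and $g(x')=1$. This forces $x'=z$ and $U(x)=0$. The fibers therefore agree, except that the fibers $\ell\cap P$ and $\{z\}$ of $\Phi_1$ merge into the fiber $\Phi_2^{-1}(0)$.

A value is an overlap value exactly when the part of its fiber in $R$ meets two polyhedra. For $\Phi_1$, the value $0$ is not an overlap value, because $R\cap\ell\cap P\subseteq\operatorname{int}P$. Its fiber contributes $I$ to the gap set, while $\{z\}$ contributes nothing. For $\Phi_2$, the value $0$ is an overlap value, because its fiber contains both $F$ and $z$. Hence the two gap sets satisfy
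$$\Gamma^{1}=\Gamma^{2}\sqcup I,$$
where $I=\Gamma^1\cap\Phi_1^{-1}(0)$ is closed in $\Gamma^1_P$.

Since $H_c^1(I)\ne0$, the sequence of A.1 shows that $H_c^*(\Gamma^1_P)$ and $H_c^*(\Gamma^2_P)$ cannot both vanish. In the semialgebraic case, $I$ is a nonempty finite union of open intervals, so $\chi_c(\Gamma^1)-\chi_c(\Gamma^2)=\chi_c(I)<0$. At least one of the two gap sets then has $\chi_c\neq0$. Theorem 3.1 gives both claims. ∎

### B.3 Proof of Proposition 4.1

Suppose that $x,x'$ violate the chord condition, and let $\ell$ be the line through them. The closed interval $\ell\cap P$ is not all of $\ell$, so it has an endpoint $e\in\partial P$. Then $e\notin R$, and so $e\notin\mathcal M$. There is also a point $w\notin\mathcal M$ between $x$ and $x'$. After swapping $x$ and $x'$ if necessary, the points occur in the order $e,x,w,x'$.

If $P\setminus\mathcal M$ is convex, it contains $[e,w]$ and hence $x$, a contradiction. In the quadratic case we have $p(e)>0$, $p(x)\le0$, $p(w)>0$ and $p(x')\le0$. The first three inequalities show that $p|_\ell$ is not concave, and the last three show that it is not convex. This is impossible for a polynomial of degree at most two in one variable. ∎

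### B.4 Proof of Theorem 4.2

We first record a dimension count. Put $r=n_1$. For $W\in\mathbb R^{r\times n_0}$ and $1\le j\le n_0$, let $T_j(W)$ be the set of affinely independent tuples $(x_0,\dots,x_j)\in\mathcal M^{j+1}$ with $Wx_0=\dots=Wx_j$.

**Lemma B.2.** *If $\mathcal M$ is semialgebraic of dimension $d$, then for almost every $W$ we have $\dim T_j(W)\le(j+1)d-jr$ for all $j$. If $r\ge2d+1$, then almost every $W$ is injective on $\mathcal M$. The latter also holds for $C^1$ manifolds of dimension $d$.*

*Proof.* For a fixed affinely independent tuple, the equations $W(x_i-x_0)=0$ define a linear subspace of codimension $jr$ in the space of matrices. So the set $Z_j=\{(W,x):x\in T_j(W)\}$ has dimension at most $(j+1)d+rn_0-jr$. Applying A.3 to the projection $(W,x)\mapsto W$ proves the bound. For $j=1$ and $r\ge2d+1$, it says that $T_1(W)$ is empty.

In the $C^1$ case with $r\geq 2d+1$, the set $Z_1$ is a finite union of $C^1$ manifolds of dimension at most $2d+rn_0-r<rn_0$. Its projection to the space of matrices has measure zero. ∎

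Now let $y\notin B$ and $x\in F_y\subseteq P$. The linear part of $\Phi|_P$ is $A_P=D_LW_L\cdots D_1W_1$, where the $D_l$ are diagonal matrices with entries $0$ or $1$. Thus $\ker W_1\subseteq\ker A_P$.

Suppose that $A_Pv=0$ but $W_1v\ne0$. Some first-layer preactivation takes both signs on the line $x+\mathbb Rv$, so this line is not contained in $P$. It therefore meets $\partial P$ at a point $e$, and $\Phi(e)=y$. Since $P$ is populated, $e\in R$. Then (1) gives $y\in B$, a contradiction. We conclude that
$$\ker A_P=\ker W_1.\tag{5}$$
This gives $F_y\subseteq\mathcal M\cap(x+\ker W_1)$. The reverse inclusion holds because $\Phi$ factors through $W_1$.

If $W_1$ is injective on $\mathcal M$, every such fiber is a point. If $\operatorname{rank}W_j<\operatorname{rank}W_1$, then (5) is impossible, so $Y\subseteq B$. In both cases $\sigma$ is a continuous bijection from a compact space to a Hausdorff space, and hence a homeomorphism.

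It remains to check the statement about widths. If $n_1\ge n_0$, almost every $W_1$ is injective. If $n_1\ge2d+1$, Lemma B.2 applies. If $n_j<n_1<n_0$, almost every $W_1$ has rank $n_1>n_j\ge\operatorname{rank}W_j$. ∎

### B.5 Proof of Theorem 4.3

We continue to write $r=n_1$.

**Sufficiency.** Theorem 4.2 covers all cases of (ii) except $r\ge2d+2-k$. In that case $r\ge d+2$, because $k\le d$. By Carathéodory's theorem, each point of $\Gamma$ is a convex combination of $j+1\ge2$ affinely independent points in a fiber $F_y$ with $y\notin B$. By Theorem 4.2, this tuple belongs to $T_j(W_1)$. For almost every $W_1$, Lemma B.2 therefore gives
$$\dim\Gamma\le\max_{j\ge1}\big[(j+1)d-jr+j\big]=\max_{j\ge1}\big[d-j(r-d-1)\big]=2d+1-r<k.$$
Hence $H_k^{BM}(\Gamma)=H_{k+1}^{BM}(\Gamma)=0$, and (2) shows that $\sigma_*$ is an isomorphism in degree $k$.

**Necessity.** If (ii) fails, then
$$r<n_0,\qquad r\le2d,\qquad k\le2d+1-r,\qquad n_j\ge r\ \text{ for all }j\ge2.$$
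We first reduce the problem to linear maps. Given $\mathcal M$, consider the parameters with these properties:

- $W_1$ is close to the coordinate projection $[\,I_r\ \ 0\,]$;
- all coordinates of $W_1x+b_1$ are positive on $\mathcal M$;
- for $j\ge2$, all entries of $W_j$ and $b_j$ are positive, and $W_L\cdots W_2$ is injective.

They form an open set. It is nonempty because $b_1$ can be taken large and, as all $n_j\ge r$, the product is generically injective.

For these parameters every neuron after the first layer is always active. So $\Phi$ is $S_1$ followed by an injective affine map, and its polyhedra are the preimages of the orthants under $x\mapsto W_1x+b_1$. The coordinates of $S_1$ are all positive on $\mathcal M$, whereas one of them vanishes on each polyhedron that does not contain $\mathcal M$. Hence $B\cap Y=\emptyset$, and
$$Q=\mathcal M,\qquad Y\cong W_1\mathcal M.$$
Multiplying $W_1$ by the inverse of its left $r\times r$ block does not change the homeomorphism type of $W_1\mathcal M$. It therefore suffices to find $\mathcal M$ such that $H_k(\mathcal M)\not\cong H_k(W\mathcal M)$ for all $W=[\,I_r\ \ E\,]$ with $E$ small.

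*Case 1: $r\le d$.* Let $C=[-1,1]^d\times\{0\}$. Let $T$ be a semialgebraic copy of $S^k\times D^{d-k}$ inside the ball of radius $1/2$ around $3e_{n_0}$. Such a copy exists because $S^k\times D^{d-k}$ embeds semialgebraically in dimension $\max\{d,k+1\}\le n_0$. Put $\mathcal M=C\sqcup T$.

Since $r<n_0$, for small $E$ we have $WT\subseteq[-1,1]^r\subseteq WC$. So $W\mathcal M=WC$ is convex. However, $H_k(\mathcal M)$ is $\mathbb Z$ if $k\ge1$ and $\mathbb Z^3$ if $k=0$.

*Case 2: $d<r\le2d$.* Put $a=2d+1-r$, $c=r-d$ and $\kappa=\max\{k,1\}$. Then $\kappa\le a$, $c\geq1$ and $a+c-1=d$. Write points of $\mathbb R^d$ as $p=(u,w)\in\mathbb R^a\times\mathbb R^{c-1}$, and define
$$\phi(p)=(u_1^2+\dots+u_\kappa^2-1,\ w)\in\mathbb R^c.$$
In $\mathbb R^d\times\mathbb R^c\times\mathbb R^{n_0-r}$, consider the disjoint $d$-disks
$$C=[-3,3]^d\times\{0\}\times\{0\},\qquad T=\{(p,\phi(p),e_1):|p|\le2\},$$
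and put $\mathcal M=C\sqcup T$.

The image $WC$ is $[-3,3]^d\times\{0\}$. The image $WT$ is the graph of $\phi$ over the ball $|p|\le2$, translated by the first column $(\xi,\zeta)\in\mathbb R^d\times\mathbb R^c$ of $E$. Both are disks. For small $E$, their intersection is homeomorphic to
$$\{p:|p|\le2,\ \phi(p)=-\zeta\}\cong S^{\kappa-1}\times D^{a-\kappa}.$$
Indeed, the equation fixes $w$ near $0$ and fixes $u_1^2+\dots+u_\kappa^2$ near $1$, while the remaining coordinates range over a ball.

Thus $W\mathcal M$ is connected, and the Mayer–Vietoris sequence gives $H_\kappa(W\mathcal M)\cong\widetilde H_{\kappa-1}(S^{\kappa-1})\cong\mathbb Z$. Since $\mathcal M$ consists of two disjoint disks, the groups differ in degrees $0$ and $\kappa$. One of these degrees is $k$. ∎

### B.6 Proof of Theorem 4.4

**Part (a).** Suppose that $y\notin B$ and that $F_y\subseteq P$ contains distinct points $x,x'$. Since $P$ is bounded, the line through them meets $\partial P$ at some $e=x+t(x'-x)$. Both $|e-x|$ and $|x'-x|$ are at most $\delta$. Let $v$ be the orthogonal projection of $e-x$ to $T_x\mathcal M$. By A.4,
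$$|e-x-v|\le|t|\frac{|x'-x|^2}{2\tau}=\frac{|e-x|\,|x'-x|}{2\tau}\le\frac{\delta^2}{2\tau},\qquad|\exp_x(v)-x-v|\le\frac{\delta^2}{2\tau}.$$
So $e\in\mathcal M^{\delta^2/\tau}\subseteq R$, contradicting Lemma B.1. Therefore $\sigma$ is bijective, and hence a homeomorphism.

**Part (b).** Center the sphere at the origin. Put $n=d+1$, $h=\delta/\sqrt n$ and $p=\tau e_n$, so that $\varepsilon=h^2/(25\tau)\le\tau$. Take one hidden layer with the neurons $\mathrm{ReLU}(x_i-t)$, for all $i$ and all $t\in p_i+h(\mathbb Z+\tfrac12)$ with $|t|\le3\tau$. The populated polyhedra are cubes of side $h$, and $p$ is the center of one of them, say $P$.

Let $t_0\le-2\tau$ be the least threshold for the last coordinate, and set $\Phi(x)=\mathrm{ReLU}(x_n-t_0)+t_0$. Then $\Phi(x)=x_n$ on $\mathcal M^\varepsilon$, and $Y=[-\tau,\tau]$.

If $z\in R$ and $z_n\ge\tau-\varepsilon$, then
$$|z-p|^2\le(\tau+\varepsilon)^2-2\tau(\tau-\varepsilon)+\tau^2\le5\tau\varepsilon<h^2/4.$$
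So $z\in\operatorname{int}P$, and $B$ misses $[\tau-\varepsilon,\tau]$. The fibers are the horizontal sections of the sphere, which gives
$$\Gamma=\{x:|x|<\tau,\ x_n\notin B\}.$$
This is a nonempty open subset of $\mathbb R^{d+1}$, so $H_{d+1}^{BM}(\Gamma)\ne0$. Since $H_{d+1}(Y)=0$, the sequence (2) embeds this group in $H_d(Q)$. ∎

## C Examples

### C.1 Half-open regions give the wrong homology

Take $\mathcal M=[-2,2]$ and $\Phi(x)=\mathrm{ReLU}(x-1)+\mathrm{ReLU}(-x-1)$. The codeword sets meet $\mathcal M$ in the convex sets $[-2,-1)$, $[-1,1]$ and $(1,2]$. Their images are $(0,1]$, $\{0\}$ and $(0,1]$. If the codeword sets replace the closed polyhedra in Definition 2.2, the only identifications are $x\sim-x$ for $|x|>1$.

The circle-valued map that equals $e^{i\pi x}$ on $[-1,1]$ and $-1$ elsewhere descends to this quotient. The path from $-2$ to $2$ becomes a loop, and its image winds once around the circle. So the quotient has $H_1\ne0$, although $\Phi(\mathcal M)=[0,1]$. With closed polyhedra, $0$ is an overlap value and $\sigma$ is a homeomorphism.

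### C.2 Disconnected fibers can be harmless

Take $\mathcal M=\{(t,|t|):|t|\le1\}$ and $\Phi(x)=\mathrm{ReLU}(x_2+1)$. No value in $\Phi(\mathcal M)$ is an overlap value, and all fibers but one have two points. The gap set $\{|x_1|<x_2\le1\}$ is homeomorphic to a closed half-plane, so $H_c^*(\Gamma)=0$. Theorem 3.1 therefore gives an isomorphism, although the contractible-fiber condition fails.

### C.3 Data excluded by convexity

If all $\mathcal M\cap G_J$ are convex, then $\mathcal M$ is a finite union of compact convex sets. This is impossible for a shell in dimension at least two, since a convex subset of it contains at most one point of the inner sphere.

It is also impossible for a closed $C^1$ submanifold of dimension $d\ge1$. The relative interiors of the $d$-dimensional convex pieces would be dense, so the tangent space would take finitely many values on a dense set. By continuity it would be constant on each component. Each component would then be a nonempty compact open subset of an affine $d$-plane, which cannot exist.
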